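# Identification and Sure Screening of Active Variables in Survival Data with Data-independent Outliers

Claude

*Autonomous unpublished manuscript*

## Summary

We ask whether the variables that affect a survival time can be recovered when a random set of covariate values is overwritten by outliers. The set and the outliers may have any unknown joint distribution, provided that they are independent of the clean data and that a clean record has positive probability.

We prove that the active set is identified, with no side information and no specified regression model, under two conditions. The covariates must have a density. In addition, on a set of positive probability, the conditional survival functions must vary strictly with each active variable and have identifiable finite mixtures.

We then bound the cost of contamination from both sides, in smooth transformation models with bounded covariates, independent censoring and at most $s$ active variables, $s$ fixed. Suppose that the partial effects are at least $n^{-\kappa}$ at a common point. For small enough $\kappa>0$, exact selection is possible among exponentially many covariates. For normal, logistic and extreme value errors, the critical value of $\kappa$ for sure screening is $2^{-\Theta(s)}$. If cells are contaminated independently of one another, it is at least of order $s^{-3}$.

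*Some key words:* Cellwise contamination; Identifiability; Minimax lower bound; Sure screening property; Transformation model.

## 1. Introduction

In the breast cancer study analysed by Song et al. (2014), 3488 of the 4919 candidate genes had at least one outlying expression value. If such values are recording errors, the scientific question concerns the genes whose true expression affects survival. These are generally not the genes whose recorded expression predicts survival. When the record of an active gene may be wrong, a correlated gene carries additional information about the outcome and appears to be active. This distortion does not disappear as the sample grows.

Sure independence screening (Fan & Lv, 2008) was made resistant to outliers through rank correlation by Li et al. (2012) and, for censored outcomes, by Song et al. (2014). The theory of Song et al. concerns the covariates as recorded and requires every active variable to be marginally associated with the outcome. Their sufficient condition for exact selection is independence between active and inactive variables. The overwriting of covariate values is examined only by simulation.

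Overwriting of individual cells was formalized by Alqallaf et al. (2009); see Su et al. (2021) for selection methods and Hubert et al. (2026) for a review. Error bounds for Gaussian and linear models typically contain a term that persists at a fixed contamination rate (Chen et al., 2013; Loh & Tan, 2018; Diakonikolas et al., 2025). Consistency can be restored when the corruption mechanism is known (Loh & Wainwright, 2012). Without structure, contaminated data yield only bounds (Horowitz & Manski, 1995).

The closest identification results concern other settings. Hu & Schennach (2008) treat general measurement error using an instrument. Schennach & Hu (2013) need no side information, but consider one regressor with additive error. Casanellas et al. (2024) recover tree models under independent noise, up to an equivalence class.

In this paper, we first show that the active set is identified for a general multivariate regression and an unknown, arbitrarily dependent pattern of outliers. Second, in smooth transformation models with a fixed number $s$ of active variables, effects of size $\delta$ can be selected from a sample that is polynomial in $1/\delta$ and logarithmic in the dimension. No marginal association is required, and the contamination rate may exceed one half. Third, the degree of that polynomial must grow exponentially in $s$, even when the contamination rate is small and known. We know of no earlier result of any of these three kinds for this contamination model.

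## 2. Contaminated survival data

Let $T$ be the event time and $X=(X_1,\ldots,X_p)$ the clean covariates. The censoring time $C$ is independent of $(X,T)$, and $V=\min(T,C)$. Write $X_J=(X_j:j\in J)$. The active set $\mathcal M_\star$ indexes the variables on which $\mathrm{pr}(T>t\mid X)$ depends. Thus
$$
\mathrm{pr}(V>t\mid X)=K(t,X_{\mathcal M_\star}),
$$
where each $K(\cdot,x)$ is a survival function.

Let $\mathcal B\subset\{1,\ldots,p\}$ be the random set of correctly recorded cells, and let $Z$ be a vector of outliers. The recorded covariates are
$$
\tilde X_j=X_j\quad(j\in\mathcal B),\qquad \tilde X_j=Z_j\quad(j\notin\mathcal B). \tag{1}
$$
Throughout, $(\mathcal B,Z)$ is independent of $(X,T,C)$. We observe $n$ independent copies of $\{\tilde X,V,I(T\le C)\}$.

Cells may be hit singly or in blocks. Outliers may be mutually dependent, may have atoms, and may look like ordinary values. Their distribution may depend on $\mathcal B$. We speak of *independent cells* when the pairs $\{I(j\in\mathcal B),Z_j\}$ are independent across $j$.

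## 3. Identification of the active set

We use two conditions.

**A.** The vector $X$ has a Lebesgue density, and $\mathrm{pr}(\mathcal B=\{1,\ldots,p\})>0$.

**B.** There is a Borel set $E$ with $\mathrm{pr}(X_{\mathcal M_\star}\in E)>0$ such that:

1. any finitely many distinct functions in $\{K(\cdot,x):x\in E\}$ are linearly independent;
2. on the intersection of $E$ with any line parallel to a coordinate axis, the map $x\mapsto K(\cdot,x)$ takes each value at most countably often.

**Theorem 1.** *Suppose that Conditions A and B hold. Consider any second model of the form (1) in which a clean record has positive probability and the conditional distribution of $V$ depends only on the covariates in a set $\mathcal M^\dagger$. If the two models give the same distribution of $(\tilde X,V)$, then $\mathcal M_\star\subset\mathcal M^\dagger$.*

Hence $\mathcal M_\star$ is the unique smallest set of variables that can explain the recorded data. The second model need not satisfy Condition B.

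The first part of Condition B says that finite mixtures of the conditional distributions are identifiable (Yakowitz & Spragins, 1968). The family need not be known. For example, it may be log-normal with location and scale both depending on the covariates (Teicher, 1963). The second part is a weak form of strict dependence on each active variable.

The second part cannot be omitted. Let $(X_1,X_2)$ have density $(1+a\,\mathrm{sgn}\,x_1\,\mathrm{sgn}\,x_2)/4$ on $(-1,1)^2$, where $0<a<1$, and let $T$ depend only on $\sigma=\mathrm{sgn}\,X_1$. Replace $X_1$ by an independent uniform variable with probability $1-a$, and leave $X_2$ unchanged. Given $\sigma$, the variables $\tilde X_1,\tilde X_2,T$ are independent, and both covariates have density $(1+a\sigma\,\mathrm{sgn}\,x)/2$. Exchanging the two covariates therefore changes the active set but not the recorded distribution.

The proof of Theorem 1 compares dimensions. On a grid with $G$ values for each of $d$ active variables, the clean model produces on the order of $G^d$ linearly independent survival functions. Every contamination pattern that hits an active variable forgets one coordinate, so together these patterns produce only $O(G^{d-1})$. Rank arguments of a different kind are used for latent structure models by Allman et al. (2009).

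## 4. Selection of the active set

From now on, $X\in[0,1]^p$ and $|\mathcal M_\star|\le s$ for a fixed known $s$. Recorded values are clipped to $[0,1]$, which preserves (1). Put
$$
N=4^s\ \text{ in general},\qquad N=1\ \text{ if independent cells are assumed},\qquad D=2sN .
$$
Fix $L\ge1$ and $\pi_0>0$. Call a function *smooth* if it and its derivatives up to order $D+1$ are continuous and bounded by $L$ on its domain.

A *kernel* on an index set $I$ is a family $F(dx,t)$, $t\in\mathbb R$, of finite signed measures in $x_I$. Its marginal on $J\subset I$ is $F_J$. For a collection $\nu=(\nu_J)_{J\subset I}$ of finite signed measures in $x_{I\setminus J}$, with $\nu_I$ a scalar, define
$$
\mathcal T_\nu F=\sum_{J\subset I}F_J\otimes\nu_J .
$$
Let $P(dx,t)=\mathrm{pr}(X_I\in dx,V>t)$ and $Q_J(dz)=\mathrm{pr}(\mathcal B\cap I=J,\,Z_{I\setminus J}\in dz)$. By (1),
$$
\mathrm{pr}(\tilde X_I\in dx,V>t)=\mathcal T_QP(dx,t). \tag{2}
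$$
Any collection $Q$ of nonnegative measures with total mass one arises in this way; we call it a *contamination scheme*. Let $\hat P_I$ be the empirical version of (2), and define
$$
\|F\|=\sup_{t,\,\phi}\Big|\int\prod_{j\in I}\phi_j(x_j)\,F(dx,t)\Big|,
$$
where each $\phi_j:[0,1]\to[-1,1]$ has Lipschitz constant at most one.

For $\mathcal M\subset I$, let $\mathcal F(\mathcal M,I)$ consist of the kernels
$$
\mathcal T_{Q^\dagger}P^\dagger,\qquad P^\dagger(dx,t)=f^\dagger(x)\,K^\dagger\{t,m^\dagger(x_{\mathcal M})\}\,dx .
$$
Here $f^\dagger$, $m^\dagger$ and every $K^\dagger(t,\cdot)$ are smooth real functions, and $Q^\dagger$ is a contamination scheme with $Q^\dagger_I\ge\pi_0$. When $N=1$, $Q^\dagger$ must have independent cells.

Call a set $\mathcal M$ with $|\mathcal M|\le s$ *compatible* if
$$
\inf_{F\in\mathcal F(\mathcal M,I)}\|\hat P_I-F\|\le\lambda_n\quad\text{for all }I\supset\mathcal M\text{ with }|I|\le2s .
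$$
The selected set $\hat{\mathcal M}$ is the intersection of all compatible sets, and is empty if there are none.

The infimum is continuous in the covariate values and depends on the observed times only through their ranks, so the rule is measurable. It serves to establish what is statistically possible; we make no claim of computational efficiency.

## 5. Application to transformation models

Following Song et al. (2014), consider
$$
H(T)=m(X_{\mathcal M_\star})+\varepsilon, \tag{3}
$$
where $H$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$, and $\varepsilon$ is independent of $X$ with survival function $S_\varepsilon$. None of $H$, $m$ and $S_\varepsilon$ is known. For $t>0$,
$$
K(t,x)=\mathrm{pr}(C>t)\,S_\varepsilon\{H(t)-m(x)\}.
$$

Distinct translates of any survival function are linearly independent on $\mathbb R$, because a characteristic function does not vanish near zero. If $S_\varepsilon$ is real analytic, they are independent on every interval. Condition B therefore holds if $m$ is strictly monotone in each active variable on a set of positive probability, and either $C$ has unbounded support or $S_\varepsilon$ is analytic and $\mathrm{pr}(C>0)>0$. This covers the proportional hazards and proportional odds models.

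For finite-sample results we use the following conditions, with $c_0>0$ fixed and $0<\delta\le1$.

**C1.** The function $m$ and the densities $f_I$ of $X_I$, $|I|\le2s$, are smooth on their unit cubes.

**C2.** The function $S_\varepsilon$ is smooth and real analytic, and $\mathrm{pr}\{H(C)>0\}\ge c_0$.

**C3.** For all $|I|\le2s$, $\mathrm{pr}(I\subset\mathcal B)\ge\pi_0$.

**C4.** At some $x^\circ\in[c_0,1-c_0]^{\mathcal M_\star}$, we have $f_{\mathcal M_\star}(x^\circ)\ge c_0$ and $|\partial_km(x^\circ)|\ge\delta$ for every $k\in\mathcal M_\star$.

Condition C4 concerns partial effects, so it allows an active variable to be marginally independent of the outcome. Condition C3 allows almost every record to contain outliers.

**Theorem 2.** *Let $n\ge2$ and $\lambda_n=c_1\{\log(np)/n\}^{1/2}$, where $c_1$ is a sufficiently large constant depending only on $s$. Under (3) and Conditions C1–C3,*
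$$
\mathrm{pr}(\hat{\mathcal M}\subset\mathcal M_\star)\ge1-1/n .
$$
*There is a constant $c_2$, depending only on $s,L,c_0,\pi_0$ and $S_\varepsilon$, such that if Condition C4 also holds and*
$$
\delta^{48s^3N^3}\ge c_2\{\log(np)/n\}^{1/2},
$$
*then $\mathrm{pr}(\hat{\mathcal M}=\mathcal M_\star)\ge1-1/n$.*

For $\delta=n^{-\kappa}$ with $\kappa<(96s^3N^3)^{-1}$, exact selection is thus possible whenever $\log p=o(n^{1-96s^3N^3\kappa})$. For fixed effects, $\log p=o(n)$ suffices.

The power of $\delta$ is polynomial in $s$ for independent cells, which include clean data. In general it is exponential in $s$, and the next theorem shows that this is unavoidable even for screening.

**Theorem 3.** *Let $s\ge15$, $p\ge s$ and $q=\lfloor(2^{s-3}/s^3)^{1/2}\rfloor$. Let $\varepsilon$ be standard normal, logistic or extreme value, let there be no censoring, and fix any $\rho\in(0,1)$. There are positive constants $L,c_0,\pi_0,\delta_0,c_3$, depending only on $s$ and $\rho$, with the following property. For every $\delta\le\delta_0$ and every rule $\tilde{\mathcal M}$ that retains at most $d_n$ variables, some model (3) satisfying Conditions C1–C4 with $N=4^s$ has*
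$$
\mathrm{pr}(\mathcal M_\star\subset\tilde{\mathcal M})\le\frac{d_n}{p-s+1}+c_3\,n^{1/2}\delta^{q+1}.
$$
*In this model, $m$ is nondecreasing in every variable, and the events $\{j\notin\mathcal B\}$ are independent with probability $\rho$. The outliers are mutually dependent, and their distribution depends on $\mathcal B$.*

In the construction, the outliers make an active variable nearly indistinguishable from independent noise. Each pattern of contaminated cells cancels one component of its effect, and there are exponentially many patterns.

To combine the two theorems, take $p=n^2$ and $\delta=n^{-\kappa}$. Let $\kappa_s$ be the supremum of those $\kappa$ for which, for all $L,c_0,\pi_0$, some rule retaining at most $n$ variables has the sure screening property uniformly under Conditions C1–C4 with $N=4^s$.

**Corollary 1.** *For $s\ge15$ and each error distribution in Theorem 3,*
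$$
\frac{1}{96s^3\,64^{s}}\le\kappa_s\le s^{3/2}\,2^{-(s-1)/2}.
$$

The first inequality follows from Theorem 2. The second follows from Theorem 3, which gives $\kappa_s\le1/(2q+2)$.

## 6. Discussion

Under Conditions A and B, outliers that are independent of the clean data cannot change the identity of the active set. They can nevertheless make it very expensive to find, and the dependence among outliers matters greatly. The upper bound of order $s^3$ on the exponent holds at every fixed rate of independent contamination below one. The exponential lower bound holds at every fixed positive rate of dependent contamination.

Several questions remain open. We locate the base of the exponential only between $2^{1/2}$ and $64$. The lower bound does not cover outlier vectors that are independent of $\mathcal B$, or linear $m$, where smaller exponents may be possible. A practical algorithm for Section 4 and an extension to covariate-dependent censoring would also be valuable.

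## Appendix

Below, $c$ and $c'$ denote positive constants that may change from line to line. These constants, and those implied by $O(\cdot)$, never depend on $n$, $p$ or $\delta$.

### Removing the contamination

For a collection $\nu$, let $|\nu|$ be the sum of the total variations of the $\nu_J$. Let $\pi_M(\nu)$ be the sum of their total masses over $J\supset M$. Taking marginals shows that $\mathcal T_\mu\mathcal T_\nu=\mathcal T_{\mu\circ\nu}$, where
$$
(\mu\circ\nu)_J=\sum_{J_1\cap J_2=J}(\nu_{J_2})_{J_1\setminus J_2}\otimes\mu_{J_1}. \tag{A1}
$$
It follows that $|\mu\circ\nu|\le|\mu||\nu|$ and $\pi_M(\mu\circ\nu)=\pi_M(\mu)\pi_M(\nu)$. On the unit cube, we also have $\|\mathcal T_\mu F\|\le|\mu|\,\|F\|$.

**Lemma 1.** *Let $Q,Q^\dagger$ be contamination schemes on $I$ with $Q_I,Q_I^\dagger\ge\pi_0$. There are collections $\mu,\nu$, with $|\mu|$ and $|\nu|$ bounded in terms of $|I|$ and $\pi_0$, such that $\pi_M(\nu)\ge\pi_0$ for all $M\subset I$ and*
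$$
P^\dagger-\mathcal T_\nu P=\mathcal T_\mu(\mathcal T_{Q^\dagger}P^\dagger-\mathcal T_QP)
$$
*for all kernels $P,P^\dagger$. If both schemes have independent cells, there are univariate signed measures $\sigma_j$ such that each $\nu_J$ is a multiple of $\bigotimes_{j\in I\setminus J}\sigma_j$.*

*Proof.* By (A1), $(\mu\circ Q^\dagger)_J$ equals $\pi_J(Q^\dagger)\mu_J$ plus terms that involve only $\mu_{J_1}$ with $J_1\supsetneq J$. Since $\pi_J(Q^\dagger)\ge\pi_0$, downward induction on $J$ gives a bounded $\mu$ for which $(\mu\circ Q^\dagger)_I=1$ and all other components vanish. Then $\mathcal T_\mu\mathcal T_{Q^\dagger}$ is the identity. Put $\nu=\mu\circ Q$. The stated identity follows, and $\pi_M(\nu)=\pi_M(Q)/\pi_M(Q^\dagger)\ge\pi_0$.

For independent cells, $\mathcal T_Q$ is the product over $j$ of the commuting maps $F\mapsto a_jF+F_{I\setminus j}\otimes R_j$, where $R_j$ has mass $1-a_j$. The inverse of such a map is $F\mapsto(F-F_{I\setminus j}\otimes R_j)/a_j$. Taking the product of these inverses for $Q^\dagger$ gives the last assertion, with $\sigma_j=R_j-R_j^\dagger$. ∎

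### Proof of identification

*Proof of Theorem 1.* Write $M=\mathcal M_\star$, $d=|M|$, $I=M\cup\mathcal M^\dagger$ and $O=I\setminus M$. Suppose that $M\not\subset\mathcal M^\dagger$. By (2) and Lemma 1, the clean kernels on $I$ satisfy $P^\dagger=\mathcal T_\nu P$ with $\pi_M(\nu)>0$.

Let $K_J(t,x_J)=\mathrm{pr}(V>t\mid X_J=x_J)$, taking $K_J=K$ for $J\supset M$. Then $P_J\otimes\nu_J$ is $K_J$ times the signed measure $\xi_J=\mathrm{law}(X_J)\otimes\nu_J$. Similarly, $P^\dagger$ is a survival function $K^\dagger(t,x_{\mathcal M^\dagger})$ times a probability measure $\xi^\dagger$.

Define the $\sigma$-finite measure $\Lambda=\sum_{J\supset M}\mathrm{Leb}_{J\setminus M}\otimes|\nu_J|$ on $\mathbb R^O$. Let $g_J$ and $g^\dagger$ be the densities of the absolutely continuous parts of $\xi_J$ and $\xi^\dagger$ with respect to $\mathrm{Leb}_M\otimes\Lambda$. Put $w=\sum_{J\supset M}g_J$. For almost every $x$,
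$$
w(x)K(\cdot,x_M)=g^\dagger(x)K^\dagger(\cdot,x_{\mathcal M^\dagger})-\sum_{J\not\supset M}g_J(x)K_J(\cdot,x_J). \tag{A2}
$$
This holds first at rational $t$, and then at all $t$ by right continuity.

For $J\supset M$, Condition A makes $\xi_J$ absolutely continuous. Hence the integral of $w$ over $E\times\mathbb R^O$ is $\pi_M(\nu)\,\mathrm{pr}(X_M\in E)>0$. By Fubini's theorem, we can fix $x_O$ so that (A2) holds for almost every $x_M$ and the set
$$
E_0=\{x_M\in E:w(x_M,x_O)\ne0\}
$$
has standard Gaussian measure $\alpha>0$.

Draw $G$ independent standard normal values for each coordinate in $M$, and form the grid of $G^d$ points. Almost surely (A2) holds at every grid point.

Almost surely, distinct grid points in $E$ also give distinct functions $K(\cdot,x_M)$. Indeed, of two such points, the first uses a drawn value that the second does not. Given all other values, Condition B(2) leaves only countably many choices of this value for which the two functions agree.

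The expected number of grid points in $E_0$ is $\alpha G^d$, so some grid with both properties has at least this many. By Condition B(1), the corresponding left sides of (A2) span a space of dimension at least $\alpha G^d$. Each survival function on the right side of (A2) ignores at least one coordinate in $M$, and so takes at most $G^{d-1}$ values on the grid. Therefore
$$
\alpha G^d\le(2^{|I|}+1)G^{d-1},
$$
which is false for large $G$. ∎

### Proof of selection consistency

We shall construct product test functions that annihilate the contamination terms. This step is related to arguments about the partition rank of a tensor (Naslund, 2020). The next lemma shows that such test functions cannot also annihilate the clean model.

Call a real polynomial *normalized* if its largest absolute coefficient is one. Write $\|w\|_{D+1}$ for the supremum of the absolute values of $w$ and its derivatives up to order $D+1$.

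**Lemma 2.** *Assume Conditions C1, C2 and C4. Let $\mathcal D=\prod_{j\in\mathcal M_\star}q_j(\partial_j)$, where the $q_j$ are normalized polynomials whose degrees sum to at most $D$. If $\|w\|_{D+1}\le W$ and $w(x^\circ)\ge c'W$, then*
$$
\sup_t\big|\mathcal D\{wK(t,\cdot)\}(x^\circ)\big|\ge cW\delta^{D^2+D}.
$$

*Proof.* We may take $W=1$. Put $m^\circ=m(x^\circ)$ and $\beta_j=\partial_jm(x^\circ)$. By the chain rule, there are numbers $\Psi_0,\ldots,\Psi_D$ such that, for every $D$ times differentiable $\Gamma$,
$$
\mathcal D\{w\,\Gamma(m)\}(x^\circ)=\sum_{l=0}^D\Psi_l\,\Gamma^{(l)}(m^\circ). \tag{A3}
$$

Take $\Gamma(z)=e^{\tau(z-m^\circ)}$, with $\tau\in[A,2A]$ and $A\ge1$. For each multi-index $\alpha$,
$$
\partial^\alpha\{w\,\Gamma(m)\}(x^\circ)=w(x^\circ)\prod_j(\tau\beta_j)^{\alpha_j}+O(A^{|\alpha|-1}).
$$
Let $q_{jl}$ be the coefficients of $q_j$, and put $A_j=\max_l|q_{jl}|A^l\ge1$. Then
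$$
\sum_l\Psi_l\tau^l=w(x^\circ)\prod_jq_j(\tau\beta_j)+O\Big(A^{-1}\prod_jA_j\Big).
$$

The polynomial $y\mapsto q_j(A\beta_jy)$ has a coefficient of absolute value at least $\delta^{\deg q_j}A_j$. By compactness, a product of at most $s$ normalized polynomials of degree at most $D$ has supremum norm at least $c$ on $[1,2]$. Hence
$$
\sup_{A\le\tau\le2A}\Big|\sum_l\Psi_l\tau^l\Big|\ge\{c\delta^D-O(A^{-1})\}\prod_jA_j .
$$
If $A$ is a large enough multiple of $\delta^{-D}$, the right side is at least $c\delta^D$. Consequently $\max_l|\Psi_l|\ge c\delta^DA^{-D}\ge c\delta^{D^2+D}$.

No nontrivial combination of $S_\varepsilon,\ldots,S_\varepsilon^{(D)}$ vanishes on an interval. Otherwise it would vanish on $\mathbb R$ by analyticity. After differentiation and Fourier transformation, a nonzero polynomial times the characteristic function of $\varepsilon$ would then be zero, which is impossible near the origin. By compactness, uniformly in $|z|\le L$,
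$$
\sup_{-1\le y\le0}\Big|\sum_l\Psi_l\,\partial_z^lS_\varepsilon(y-z)\Big|\ge c\max_l|\Psi_l| .
$$
Finally, $\mathrm{pr}(C>t)\ge c_0$ whenever $H(t)\in[-1,0]$. The result follows from (A3). ∎

**Lemma 3.** *Assume Conditions C1–C4. Let $|\mathcal M^\dagger|\le s$, $\mathcal M_\star\not\subset\mathcal M^\dagger$ and $I=\mathcal M_\star\cup\mathcal M^\dagger$. Then every $F\in\mathcal F(\mathcal M^\dagger,I)$ satisfies*
$$
\|F-\mathcal T_QP\|\ge c\,\delta^{6D^3}.
$$

*Proof.* Write $M=\mathcal M_\star$, $O=I\setminus M$, $F=\mathcal T_{Q^\dagger}P^\dagger$ and $\lambda=\|F-\mathcal T_QP\|$. Fix $k\in M\setminus\mathcal M^\dagger$. Lemma 1 gives
$$
\|P^\dagger-\mathcal T_\nu P\|=O(\lambda). \tag{A4}
$$
Let $h\le c_0$ be the reciprocal of an integer. We test (A4) against a product $\Phi=\prod_{j\in I}\phi_j$. Write $x$ for the coordinates in $M$ and $y$ for those in $O$.

*Step 1: coordinates outside $M$.* The products $\psi(y)=\prod_{j\in O}\phi_j(y_j)$ of piecewise linear hat functions of mesh $h$ form a partition of unity on $[0,1]^O$. If $O$ is empty, take $\psi=1$. Put $v_\psi=\int\psi\ge(h/2)^s$ and
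$$
w_\psi(x)=\sum_{J\supset M}\iint\psi(y)f_J(x,y_{J\setminus M})\,dy_{J\setminus M}\,\nu_J(dy_{I\setminus J}).
$$
Then
$$
\sum_\psi w_\psi(x^\circ)=\pi_M(\nu)f_M(x^\circ)\ge\pi_0c_0,\qquad \sum_\psi(\|w_\psi\|_{D+1}+v_\psi)\le L|\nu|+1 .
$$
We can therefore fix $\psi$ such that $w_\psi(x^\circ)\ge c'W$, where $W=\|w_\psi\|_{D+1}+v_\psi\ge(h/2)^s$.

*Step 2: coordinates in $M$.* Fix an infinitely differentiable probability density $\vartheta$ supported in $(-1,1)$. For normalized polynomials $q_j$ with degrees summing to at most $D$, put
$$
\phi_j(x_j)=q_j(-\partial_j)\big[h^{-1}\vartheta\{(x_j-x_j^\circ)/h\}\big]\qquad(j\in M).
$$
With $\mathcal D=\prod_jq_j(\partial_j)$, integration by parts gives
$$
\int g\prod_{j\in M}\phi_j\,dx=\mathcal Dg(x^\circ)+O(h\|g\|_{D+1}). \tag{A5}
$$

We choose the $q_j$ one at a time, with $k$ last, so that
$$
\int\prod_{j\in I\setminus J}\phi_j\,d\nu_J=0\qquad\text{for every }J\not\supset M. \tag{A6}
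$$
Given the earlier choices, the requirement for $J$ is one homogeneous linear equation in the polynomial attached to the last element of $M\setminus J$. Each $q_j$ thus faces at most $4^s$ equations. For independent cells, the single equation $\int\phi_j\,d\sigma_j=0$ suffices. In either case, for each $j\ne k$, there is a normalized solution of degree at most $N$.

Before choosing $q_k$, recall that $m^\dagger$ does not depend on $x_k$. Whatever the degree of $q_k$,
$$
\mathcal D\{f^\dagger K^\dagger(t,m^\dagger)\}(x^\circ,y)=\sum_{l=0}^{(s-1)N}b_l(y)\,\partial_z^lK^\dagger\{t,m^\dagger(x^\circ,y)\}, \tag{A7}
$$
where the $b_l(y)$ are linear in $q_k$ and free of $t$. In addition to (A6), impose $\int\psi b_l\,dy=0$ for all $l$.

There are at most $sN+1$ equations for $q_k$, so a normalized solution of degree at most $sN+1$ exists. The degrees then sum to at most $(2s-1)N+1\le D$, as required, and the $b_l$ are bounded.

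*Step 3: comparison.* On the support of $\psi$, $m^\dagger(x^\circ,y)$ varies by $O(h)$. Hence (A5), (A7) and the extra equations give, uniformly in $t$,
$$
\int\Phi\,dP^\dagger(\cdot,t)=O(hW).
$$
By (A6), every term of $\mathcal T_\nu P$ with $J\not\supset M$ integrates $\Phi$ to zero. By (A5), the remaining terms give
$$
\int\Phi\,d\mathcal T_\nu P(\cdot,t)=\mathcal D\{w_\psi K(t,\cdot)\}(x^\circ)+O(hW).
$$

The supremum and the Lipschitz constant of $\phi_j$ are $O(h^{-\deg q_j-2})$ for $j\in M$ and $O(h^{-1})$ for $j\in O$. Therefore (A4) and Lemma 2 yield
$$
W\{c\delta^{D^2+D}-O(h)\}\le O(\lambda h^{-D-3s}).
$$
Take $h$ within a factor of two of a sufficiently small multiple of $\delta^{D^2+D}$. Then $\lambda\ge ch^{D+4s+1}$. Since $D\ge2s$, we have $(D^2+D)(D+4s+1)\le6D^3$, which completes the proof. ∎

*Proof of Theorem 2.* Each test function can be written as $\phi_j(x)=\phi_j(1)-\int_0^1\phi_j'(a)I(x\le a)\,da$. Hence $\|\hat P_I-\mathcal T_QP\|$ is at most $4^s$ times the largest deviation between empirical and true probabilities over the sets $\{\tilde X_I\le a,V>t\}$.

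These sets have shatter coefficient at most $(n+1)^{2s+1}$. By the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5), the largest deviation exceeds $u$ with probability at most $8(n+1)^{2s+1}e^{-nu^2/32}$. There are at most $(p+1)^{2s}$ sets $I$. For large $c_1$, with probability at least $1-1/n$, we therefore have $\|\hat P_I-\mathcal T_QP\|\le\lambda_n$ for all $|I|\le2s$.

On this event $\mathcal M_\star$ is compatible, so $\hat{\mathcal M}\subset\mathcal M_\star$. If Condition C4 holds and some compatible set does not contain $\mathcal M_\star$, Lemma 3 gives $c\delta^{6D^3}\le2\lambda_n$. Since $6D^3=48s^3N^3$, this is impossible when $c_2$ is large. Hence $\hat{\mathcal M}=\mathcal M_\star$. ∎

### Proof of the lower bound

The proof matches moments of the regression function. It uses the vanishing-moment property of splines (Strang & Fix, 1973) and the interpolation device attributed to Ben-Or by Nisan & Wigderson (1997).

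*Proof of Theorem 3.* Put $d=s-2$ and $I=\{0,1,\ldots,d,*\}$. The variable $x_*$ is the one to be hidden. For power series in $\tau$, the symbol $\equiv$ means equality of the coefficients of $1,\tau,\ldots,\tau^q$. We choose small positive constants $\gamma_1,\gamma_2,\gamma_3$, in that order.

*Step 1: the regression functions.* Take an infinitely differentiable density that is positive on $(1/10,9/10)$ and zero elsewhere. Convolve it $q+1$ times with the uniform density on $[0,2\pi/\omega]$, where $\omega=40\pi(q+1)$. The result, $b$, is supported in $(0,1)$ and positive on $(1/10,9/10)$. Its Fourier transform has a zero of order at least $q+1$ at every nonzero multiple of $\omega$. Thus
$$
\int x^le^{\mathrm i\ell\omega x}b(x)\,dx=0\qquad(0\le l\le q;\ \ell=\pm1,\pm2,\ldots). \tag{A8}
$$

Let $\chi$ be infinitely differentiable and nondecreasing, with $\chi=0$ on $[0,1/3]$ and $\chi=1$ on $[1/2,1]$. Put
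$$
z=\sum_{j=1}^dx_j,\qquad \eta=\frac{\gamma_1}{2\omega},\qquad v=\gamma_3\chi(x_0)x_*,
$$
$$
u=x_0+\gamma_1z+\eta\cos\omega z,\qquad u^\dagger=u+v .
$$
Both functions are nondecreasing in each variable on the unit cube. If $\gamma_3\le\gamma_1/2\le1$, every partial derivative of $u^\dagger$ at $x^\circ=(3/4,\ldots,3/4)$ is at least $\gamma_3$.

*Step 2: writing the effect of $x_*$ as a short sum of products.* There is a unique polynomial $r_v$ of degree at most $q$ such that
$$
\int_0^{2\pi}\big[\{1+r_v(\cos\theta)\}e^{\tau(\eta\cos\theta+v)}-e^{\tau\eta\cos\theta}\big]\,d\theta\equiv0. \tag{A9}
$$
Indeed, (A9) prescribes the moments of orders $0,\ldots,q$ of $r_v$ under the arcsine distribution. The coefficients of $r_v$ are polynomials in $v$ that vanish at $v=0$.

With $\mathbf b(x)=\prod_{j\in I}b(x_j)$, define
$$
\Theta=\mathbf b(x)\big[\{1+r_v(\cos\omega z)\}e^{\tau u^\dagger}-e^{\tau u}\big].
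$$
Up to order $q$ in $\tau$, the integrand in (A9) is a cosine polynomial of degree at most $2q$ with no constant term. Writing $e_q(y)=\sum_{l\le q}y^l/l!$, we obtain
$$
\Theta\equiv\mathbf b(x)\prod_{j=1}^de_q(\tau\gamma_1x_j)\sum_{\ell=1}^{2q}\theta_\ell(x_0,x_*,\tau)\cos\ell\omega z, \tag{A10}
$$
where each $\theta_\ell$ is a polynomial in $\tau$ of degree at most $q$ with coefficients $O(\gamma_3)$.

The right side of (A10) has degree at most $(d+1)q$ in $\tau$. Express it by Lagrange interpolation at $(d+1)q+1$ fixed real nodes.

Next, $\prod_j(\cos\ell\omega x_j+a\sin\ell\omega x_j)$ is a polynomial of degree at most $d$ in $a$, whose value at $a=\mathrm i$ has real part $\cos\ell\omega z$. Hence $\cos\ell\omega z$ is a fixed real linear combination of its values at $a=0,\ldots,d$.

The two interpolations give
$$
\Theta\equiv\sum_{i=1}^{R}\Lambda_i(\tau)\,G_i(x_0,x_*)\prod_{j=1}^d(bg_i)(x_j),\qquad R=2q(d+1)\{(d+1)q+1\}. \tag{A11}
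$$
Here the $\Lambda_i$ are real polynomials and $G_i=O(\gamma_3)$ uniformly. Each $g_i$ is a polynomial of degree at most $q$ times $\cos\ell\omega x+a\sin\ell\omega x$. Neither $\Lambda_i$ nor $g_i$ depends on $\gamma_2$ or $\gamma_3$. By (A8), $\int bg_i=0$.

The definition of $q$ gives
$$
R\le2s^2q^2\le2^{s-2}/s\le\binom d{\lfloor d/2\rfloor}.
$$
We can therefore assign to the terms of (A11) distinct sets $U_1,\ldots,U_R\subset\{1,\ldots,d\}$ of size $\lfloor d/2\rfloor$.

*Step 3: the covariate densities.* Let $A(\tau)=\int e^{\tau x}b(x)\,dx$. Choose infinitely differentiable functions $\zeta_0,\ldots,\zeta_q$ supported in $(1/5,1/3)$ with $\int e^{\tau x}\zeta_l(x)\,dx\equiv\tau^l$. Define functions $a_l(x_1,\ldots,x_d)$ by
$$
\sum_{l=0}^qa_l\tau^l\equiv e^{-\tau(\gamma_1z+\eta\cos\omega z)}\Big\{A(\tau)+\gamma_2\sum_i\Lambda_i(\tau)\prod_{j\in U_i}g_i(x_j)\Big\}-A(\tau).
$$
Put
$$
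f(x)=\Big\{b(x_0)+\sum_la_l\zeta_l(x_0)\Big\}\prod_{j\ne0}b(x_j),\qquad f^\dagger(x)=f(x)+\mathbf b(x)\,r_v(\cos\omega z).
$$

The $a_l$ are uniformly small when $\gamma_1$ and then $\gamma_2$ are small, so $f\ge0$. We have $v=0$ for $x_0\le1/3$ and $f=\mathbf b$ for $x_0\ge1/3$. For small $\gamma_3$, it follows that $f^\dagger\ge0$ and $f^\dagger(x^\circ)\ge\mathbf b(x^\circ)/2$. It also follows that $P=fe^{\tau u}$ and $P^\dagger=f^\dagger e^{\tau u^\dagger}$ satisfy
$$
P^\dagger-P=\Theta .
$$

By construction,
$$
\int P\,dx_0\equiv\Big\{A(\tau)+\gamma_2\sum_i\Lambda_i(\tau)\prod_{j\in U_i}g_i(x_j)\Big\}\prod_{j\ne0}b(x_j).
$$
No $U_i$ contains another, and $\int bg_i=0$. Moreover, by (A11), integrating $\Theta$ over any one of $x_1,\ldots,x_d$ gives zero up to order $q$. The marginals therefore satisfy
$$
P^\dagger_\emptyset\equiv P_\emptyset\equiv A,\qquad P^\dagger_{U_i}\equiv P_{U_i}\equiv A\prod_{j\in U_i}b(x_j)+\gamma_2\Lambda_i\prod_{j\in U_i}(bg_i)(x_j). \tag{A12}
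$$
Setting $\tau=0$ shows that $f$ and $f^\dagger$ are probability densities. Under $f$, the variable $X_*$ has density $b$ and is independent of the others.

*Step 4: the outliers.* Define signed densities
$$
\nu_{U_i}=\gamma_2^{-1}G_i(x_0,x_*)\prod_{j\in\{1,\ldots,d\}\setminus U_i}(bg_i)(x_j),\qquad \nu_\emptyset=-\sum_i\nu_{U_i}\prod_{j\in U_i}b(x_j),
$$
and let all other $\nu_J$ be zero. Each $\nu_J$ has integral zero and is uniformly $O(\gamma_3)$. By (A11) and (A12), $\mathcal T_\nu P^\dagger\equiv\Theta$, so
$$
P\equiv P^\dagger-\mathcal T_\nu P^\dagger .
$$

Let $Q$ replace each cell independently, with probability $\rho$, by a uniform variable on $[0,1]$. Put $Q^\dagger=Q-Q\circ\nu$. By (A1), each $(Q\circ\nu)_J$ has integral zero and a density that is uniformly $O(\gamma_3)$. Each $Q_J$ has a constant positive density. For small $\gamma_3$, $Q^\dagger$ is therefore a contamination scheme, with the same distribution of $\mathcal B\cap I$ as $Q$.

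Applying $\mathcal T_Q$ to the preceding display and comparing coefficients gives
$$
\mathcal T_Q(fu^l)=\mathcal T_{Q^\dagger}\{f^\dagger(u^\dagger)^l\}\qquad(l=0,\ldots,q). \tag{A13}
$$

*Step 5: comparison of the two models.* Take $H=\log$. The reference model has design $f$, regression function $\delta u/\gamma_3$ and scheme $Q$. The alternative has design $f^\dagger$, regression function $\delta u^\dagger/\gamma_3$ and scheme $Q^\dagger$. For small $\delta_0$, both regression functions are bounded by $1/10$ in absolute value.

Let $f_\varepsilon$ be the error density, and expand $f_\varepsilon\{y-m(x)\}$ to order $q$ in $m(x)$. By (A13), the polynomial terms contribute equally to the two densities of $\{\tilde X_I,H(T)\}$. These densities therefore differ by at most
$$
c\,\delta^{q+1}\sup_{|a|\le1/10}|f_\varepsilon^{(q+1)}(y-a)| .
$$
The pattern in which all $s$ cells are replaced shows that the reference density is at least $\rho^s\inf_{|a|\le1/10}f_\varepsilon(y-a)$.

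For each of the three error distributions,
$$
\int\frac{\sup_{|a|\le1/10}|f_\varepsilon^{(q+1)}(y-a)|^2}{\inf_{|a|\le1/10}f_\varepsilon(y-a)}\,dy<\infty .
$$
To check this, note that $f_\varepsilon^{(q+1)}/f_\varepsilon$ is a polynomial in the normal case and is bounded in the logistic case. In the extreme value case it is a polynomial in $e^y$, and $2e^{-1/10}>e^{1/10}$. The chi-squared divergence of the alternative from the reference model is thus $O(\delta^{2q+2})$.

Add $p-s$ independent inactive covariates with density $b$, contaminated independently as under $Q$. Placing $X_*$ in each of the $p-s+1$ positions not occupied by $X_0,\ldots,X_d$ gives alternatives $\mathrm{pr}_k$, in which variable $k$ is active. They satisfy Conditions C1–C4 for suitable constants, with $\pi_0=(1-\rho)^{2s}$.

The reference distribution $\mathrm{pr}_0$ is the same for every position $k$. By Pinsker's inequality, samples of size $n$ from $\mathrm{pr}_k$ and $\mathrm{pr}_0$ are within $c_3n^{1/2}\delta^{q+1}$ in total variation. Since $\sum_k\mathrm{pr}_0(k\in\tilde{\mathcal M})\le d_n$, some $k$ satisfies
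$$
\mathrm{pr}_k(k\in\tilde{\mathcal M})\le\frac{d_n}{p-s+1}+c_3n^{1/2}\delta^{q+1}. \qquad ∎
$$
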